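# Counting the Independence Patterns of the Linear Model of Coregionalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural zeros in the linear model of coregionalization (LMC) have been proposed as a way to learn which components of a multivariate spatial process are independent. We ask how many of the $2^{\binom p2}$ patterns of pairwise independence among $p$ components this model can express. The answer is $2^{(7/20+o(1))p^2}$. Almost every expressible pattern splits the components into four groups with sizes in the ratio $4:3:2:1$. More generally, we count the patterns available with $r$ latent processes, which are the graphs that are unions of $r$ cliques. The exponent is an explicit piecewise quadratic function of $r/p$, and a new group appears whenever $r/p$ passes a multiple of $1/3$. The proof rests on a sharp Turán-type inequality. We also show that the conditional independence graphs of the full-rank LMC are equally numerous, but that structural zeros give prior mass to only $2^{(1/4+o(1))p^2}$ of them.

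## 1 Introduction

Recent work on highly multivariate spatial data seeks a sparse description of the dependence among the $p$ observed variables. Dey et al. (2022) build Gaussian processes that follow a given conditional independence graph, and Cuevas-Pacheco et al. (2026) use a penalized criterion to set some cross-covariances to zero. For the LMC, which is a linear transformation of independent latent processes (Gelfand et al., 2004), Alie et al. (2024) place a prior on a binary mask of the coregionalization matrix. They then report the posterior probability that each pair of components is independent. Peruzzi (2026) characterizes conditional independence in the same model. These works do not say how large the class of patterns available to the LMC is. There are $2^{p^2}$ masks and only $2^{\binom p2}$ patterns, so counting masks gives no restriction.

Each latent process makes all the components that load on it pairwise dependent. A pattern is therefore a union of cliques, a link that is familiar in latent variable modeling (Barber, 2008; Markham and Grosse-Wentrup, 2020). Every graph on $p$ vertices is a union of $\lfloor p^2/4\rfloor$ cliques (Erdős et al., 1966), and a typical graph needs order $p^2/\log^2p$ of them (Bollobás et al., 1993; Frieze and Reed, 1995). These results show that unions of $p$ cliques are rare, without determining their number. Bollobás and Brightwell (2006) count unions of cliques when the size of the cliques is prescribed instead. For nontrivial classes closed under induced subgraphs, the count is $2^{(1-1/k+o(1))p^2/2}$ for an integer $k$ (Alekseev, 1993; Bollobás and Thomason, 1997). Our class is not closed in this way, and its exponent $7/20$ is not of that form.

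We determine the exponent and the typical structure for every ratio $r/p$. To our knowledge, neither was known. The upper bound adapts the container algorithm of Kleitman and Winston (1982). It then uses a new extremal inequality involving the reciprocal degree weights of Caro (1979) and Wei (1981).

Section 2 treats an arbitrary number of latent processes. Section 3 turns to the full-rank sparse LMC and to conditional independence. Proofs are in the appendices.

## 2 Dependence Graphs of the LMC

### 2.1 Separable and Non-Separable Specifications

Let $\mathbf v(\mathbf s)=\mathbf A\mathbf w(\mathbf s)$, where $\mathbf A$ is a $p\times r$ matrix and $w_1,\dots,w_r$ are independent Gaussian processes with mean 0, variance 1 and correlation functions $\rho_1,\dots,\rho_r$. Then
$$\operatorname{Cov}(v_i(\mathbf s),v_\ell(\mathbf t))=\sum_{j=1}^rA_{ij}A_{\ell j}\,\rho_j(\mathbf s,\mathbf t).$$
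In the separable model the $\rho_j$ coincide, so terms can cancel. With $r=p$ every pattern then occurs, since $\mathbf A\mathbf A^\top$ can be the identity plus a small multiple of any adjacency matrix.

From now on we assume that the $\rho_j$ are linearly independent, as exponential correlation functions with distinct ranges are. The processes $v_i$ and $v_\ell$ are then independent if and only if $A_{ij}A_{\ell j}=0$ for every $j$. Independent observational noise does not change this criterion.

**Definition 1 (Dependence Graph).** Let $K_j\subseteq[p]=\{1,\dots,p\}$ be the support of column $j$ of $\mathbf A$. The dependence graph $G(\mathbf A)$ joins two distinct elements of $[p]$ when some $K_j$ contains both. We write $\mathcal G(p,r)$ for the set of graphs obtained from $p\times r$ matrices.

Thus $\mathcal G(p,r)$ consists of the labelled graphs whose edges can be covered by at most $r$ cliques. For example, the complete bipartite graph $K_{2,3}$ needs six cliques, so five latent processes cannot produce it.

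### 2.2 The Number of Graphs

We begin with a construction. Take disjoint groups $X_1,\dots,X_k\subseteq[p]$. For each $a<b$ and each $u\in X_b$, use one latent process with support
$$\{u\}\cup S_{u,a},\qquad S_{u,a}\subseteq X_a\text{ arbitrary}.\tag{1}$$
The neighbors of $u$ in $X_a$ are then exactly $S_{u,a}$, so all pairs between groups can be chosen freely. Groups of sizes $x_ap$ give $p^2\sum_{a<b}x_ax_b$ free pairs and use $p\sum_a(a-1)x_a$ latent processes.

The best sizes turn out to form an arithmetic progression. For $\beta>0$, put
$$k=\lceil3\beta\rceil+1,\qquad\theta=\frac{6(k-1-2\beta)}{k(k^2-1)},\qquad x_a=\frac1k+\theta\Big(\frac{k+1}2-a\Big),\quad a=1,\dots,k.\tag{2}$$
Direct calculation gives $\sum_ax_a=1$, $\sum_a(a-1)x_a=\beta$ and $0<x_k\le\theta$. Define the continuous function
$$h(\beta)=\sum_{a<b}x_ax_b=\frac{k-1}{2k}-\frac{3(k-1-2\beta)^2}{2k(k^2-1)}.\tag{3}$$

| $\beta$ | $1/3$ | $2/3$ | $1$ | $4/3$ |
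|---|---|---|---|---|
| Group sizes | $2:1$ | $3:2:1$ | $4:3:2:1$ | $5:4:3:2:1$ |
| $h(\beta)$ | $2/9$ | $11/36$ | $7/20$ | $17/45$ |

Our main result is that no other arrangement of cliques does better to leading order.

**Proposition 1 (The Number of Dependence Graphs).** *For all positive integers $p$ and $r$,*
$$-p-3r\;\le\;\log_2|\mathcal G(p,r)|-h(r/p)\,p^2\;\le\;5p^{5/4}\sqrt{r\log_2(2p+1)}.$$

The proof is in Appendix A. The bounds are uniform in $r$, and $1/2-h(\beta)\sim2/(9\beta)$ as $\beta\to\infty$. Hence, for $p\ll r\ll p^{7/6}(\log p)^{-1/3}$, a uniformly random graph is a union of $r$ cliques with probability $2^{-(2/9+o(1))p^3/r}$.

### 2.3 Typical Structure

The groups of the construction are present in almost every expressible graph.

**Proposition 2 (Typical Dependence Graphs).** *Fix $\beta,\eta>0$. There is $\delta>0$ such that, for large $p$, all but a fraction $2^{-\delta p^2}$ of the graphs in $\mathcal G(p,\lfloor\beta p\rfloor)$ admit a partition $X_1,\dots,X_k$ of $[p]$ with the following properties.*

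1. *Each $|X_a|$ is within $\eta p$ of $x_ap$.*
2. *Each of $X_1,\dots,X_{k-1}$ contains at most $\eta p^2$ non-adjacent pairs.*
3. *For $a\ne b$, $U\subseteq X_a$ and $U'\subseteq X_b$, the number of edges between $U$ and $U'$ is within $\eta p^2$ of $|U||U'|/2$.*

In words, nearly all pairs are dependent within each group except possibly the smallest, and dependence between groups looks like fair coin tossing. The proof is in Appendix B.

## 3 Sparse LMC

Alie et al. (2024) take $r=p$ and use the coregionalization matrix $\mathbf A\circ\mathbf M$. Here $\mathbf A$ has independent normal entries, $\mathbf M$ is a binary mask and $\circ$ is the entrywise product. A mask is *admissible* if this product is almost surely invertible. By the permutation expansion of the determinant, this means that $\mathbf M$ contains a permutation matrix. Their prior, with inclusion probability in $(0,1)$, gives positive mass to every admissible mask.

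### 3.1 Marginal Independence

Let $\mathcal L(p)\subseteq\mathcal G(p,p)$ be the set of dependence graphs with positive prior probability. Equivalently, $\mathcal L(p)$ is the set of dependence graphs of invertible matrices.

**Proposition 3 (Patterns of the Sparse LMC).** *We have*
$$\log_2|\mathcal L(p)|=\frac7{20}\,p^2+O\big(p^{7/4}\sqrt{\log p}\big).$$
*Proposition 2 also holds for $\mathcal L(p)$, with four groups in proportions $0.4,\ 0.3,\ 0.2,\ 0.1$.*

The proof is in Appendix C. In a typical member of $\mathcal L(p)$, between 35% and 36% of the pairs are therefore independent, up to a vanishing error.

Most patterns cannot even be approximated closely. The class has $2^{(0.7+o(1))\binom p2}$ members, and the binary entropy of $0.05$ is below $0.29$. So almost every graph differs from each member of $\mathcal L(p)$ in more than 5% of its pairs.

### 3.2 Conditional Independence

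Consider the process at $n$ locations, and let $\mathbf R_j$ be the correlation matrix of $w_j$ there. The *conditional graph* joins two components when their $n$-vectors of values are dependent given the values of all other components. The first assertion below is the finite-sample form of Theorem 6 of Peruzzi (2026).

**Proposition 4 (Conditional Graphs).** *Suppose that $\mathbf R_1^{-1},\dots,\mathbf R_p^{-1}$ are linearly independent. An invertible matrix $\mathbf A$ has conditional graph $G(\mathbf A^{-\top})$, so the possible conditional graphs are exactly the members of $\mathcal L(p)$. Under the sparse prior, the number of conditional graphs with positive probability is $2^{(1/4+o(1))p^2}$.*

The prior thus reaches every dependence graph of the full-rank LMC, but only a fraction $2^{-(1/10+o(1))p^2}$ of its conditional graphs. Masking $\mathbf A^{-\top}$ in place of $\mathbf A$ would exchange the two counts. The proof is in Appendix D.

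## 4 Discussion

Distinct ranges prevent cancellation in the cross-covariances of the LMC, and we have measured the resulting loss. Of the $\binom p2$ bits that describe an arbitrary independence pattern, the full-rank model retains asymptotically 70%. With $r=\beta p$ latent processes it retains the fraction $2h(\beta)$. By Dutton and Brigham (1983), $\mathcal G(p,p)$ is also the class of competition graphs of digraphs with loops allowed, so the exponent $7/20$ applies to that class as well.

These results concern exact independence and large $p$. They give every expressible pattern equal weight, so they describe the support of the sparse prior rather than a typical draw from it. The true order of the error in Proposition 1 remains open, as does the typical structure inside the smallest group.

## References

- Alekseev, V. E. (1993). On the entropy values of hereditary classes of graphs. *Discrete Math. Appl.* 3.
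- Alie, R., Stephens, D. A. and Schmidt, A. M. (2024). Computational considerations for the linear model of coregionalization. arXiv:2402.08877.
- Barber, D. (2008). Clique matrices for statistical graph decomposition and parameterising restricted positive definite matrices. *Proc. UAI*.
- Bollobás, B. and Brightwell, G. R. (2006). How many graphs are unions of $k$-cliques? *J. Graph Theory* 52.
- Bollobás, B., Erdős, P., Spencer, J. and West, D. B. (1993). Clique coverings of the edges of a random graph. *Combinatorica* 13.
- Bollobás, B. and Thomason, A. (1997). Hereditary and monotone properties of graphs. In *The Mathematics of Paul Erdős II*. Springer.
- Caro, Y. (1979). New results on the independence number. Technical report, Tel Aviv University.
- Cuevas-Pacheco, F., Riffo, G. and Emery, X. (2026). Regularized estimation for highly multivariate spatial Gaussian random fields. arXiv:2604.07507.
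- Dey, D., Datta, A. and Banerjee, S. (2022). Graphical Gaussian process models for highly multivariate spatial data. *Biometrika* 109.
- Dutton, R. D. and Brigham, R. C. (1983). A characterization of competition graphs. *Discrete Appl. Math.* 6.
- Erdős, P., Goodman, A. W. and Pósa, L. (1966). The representation of a graph by set intersections. *Canad. J. Math.* 18.
- Frieze, A. and Reed, B. (1995). Covering the edges of a random graph by cliques. *Combinatorica* 15.
- Gelfand, A. E., Schmidt, A. M., Banerjee, S. and Sirmans, C. F. (2004). Nonstationary multivariate process modeling through spatially varying coregionalization. *Test* 13.
- Gilbert, J. R. (1994). Predicting structure in sparse matrix computations. *SIAM J. Matrix Anal. Appl.* 15.
- Kleitman, D. J. and Rothschild, B. L. (1970). The number of finite topologies. *Proc. Amer. Math. Soc.* 25.
- Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* 41.
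- Markham, A. and Grosse-Wentrup, M. (2020). Measurement dependence inducing latent causal models. *Proc. UAI*.
- Peruzzi, M. (2026). Partial correlation networks of Gaussian processes. arXiv:2604.09953.
- Wei, V. K. (1981). A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories.

## Appendix A. Proof of Proposition 1

Let $\beta=r/p$ and $h=h(\beta)$. For the lower bound, use construction (1) with $|X_a|=\lfloor x_ap\rfloor$. It needs at most $r$ cliques. Its number of free pairs is at least
$$\sum_{a<b}\big(x_ax_bp^2-(x_a+x_b)p\big)=hp^2-(k-1)p\ge hp^2-p-3r.$$

For the upper bound, put
$$\varepsilon=p^{-3/4}\sqrt{r\log_2(2p+1)}.$$
We must show that $\log_2|\mathcal G(p,r)|\le(h+5\varepsilon)p^2$, so we may assume $\varepsilon\le1$. We write $e(F)$ for the number of edges of a graph $F$, and $F[C]$ for the subgraph induced on $C$.

A *template* consists of a graph $F$ on $[p]$ and, for each $j\le r$, disjoint sets $E_j,C_j\subseteq[p]$ such that $F[C_j]$ has maximum degree at most $\varepsilon p$. A graph *fits* the template if

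- it contains every pair that is not an edge of $F$, and
- it is the union of cliques on sets $K_j$ with $E_j\subseteq K_j\subseteq E_j\cup C_j$.

The template fixes every entry of the $p\times r$ mask except those $(v,j)$ with $v\in C_j$. We call these its *free entries*.

**Lemma 1.** *There is a family of at most $2^{7\varepsilon p^2/2}$ templates such that every graph in $\mathcal G(p,r)$ fits one of them.*

*Proof.* Take a graph with cliques $K_1,\dots,K_r$. As long as some clique contains more than $p/\varepsilon$ pairs not covered by previously selected cliques, select it. At most $\varepsilon p/2$ cliques are selected. Let $F$ be the graph of the pairs they leave uncovered. There are at most $2^{\varepsilon p^2/2}$ possibilities for $F$, and $e(F[K_j])\le p/\varepsilon$ for every $j$.

Fix $K=K_j$ and start from $E=\emptyset$ and $C=[p]$. While $F[C]$ has a vertex of degree above $\varepsilon p$, let $v$ be the one with the least label, and let $\Gamma$ be its neighborhood in $F[C]$. Apply one of three rules.

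1. If $v\notin K$, delete $v$ from $C$.
2. If $v\in K$ and $|\Gamma\cap K|>\sqrt p$, move $v$ from $C$ to $E$.
3. Otherwise, delete $\{v\}\cup\Gamma$ from $C$ and add $\{v\}\cup(\Gamma\cap K)$ to $E$.

Throughout, $E$ and $C$ are disjoint and $E\subseteq K\subseteq E\cup C$. Let $(E_j,C_j)$ be the final pair.

Rule 2 removes more than $\sqrt p$ edges from $F[K\cap C]$, so it is used at most $\sqrt p/\varepsilon$ times. Rule 3 removes more than $\varepsilon p$ vertices from $C$, so it is used at most $1/\varepsilon$ times, and each use adds at most $1+\sqrt p$ vertices to $E$. Hence $|E_j|\le3\sqrt p/\varepsilon$.

Given $F$, the run can be replayed from the set $E_j$ with the vertices of rule 2 marked. Indeed, a chosen vertex $v$ lies in $K$ exactly when it lies in $E_j$, and the change in $C$ depends only on the rule applied. There are thus at most $(2p+1)^{3\sqrt p/\varepsilon}$ possibilities for each pair $(E_j,C_j)$. For all $r$ pairs together this gives $2^{3\varepsilon p^2}$. ∎

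**Lemma 2.** *For every template there is a subgraph $D$ of $F$ such that at most $2^{e(D)}$ graphs fit the template. Moreover, the edges of $D$ can be assigned distinct free entries $(v,j)$, with $v$ an endpoint of the edge in each case.*

*Proof.* Form a bipartite graph by linking each edge $uv$ of $F$ to all free entries in rows $u$ and $v$. Take a maximum matching, and let $D$ consist of the matched edges of $F$. By König's theorem, the bipartite graph has a vertex cover $Z$ of size $e(D)$.

For a fitting graph, choose a mask that witnesses the fit. Record the value of each free entry in $Z$, and record whether each edge of $F$ in $Z$ is present. These $e(D)$ bits determine the graph. Pairs outside $F$ are present by definition. If an edge $uv$ of $F$ is not in $Z$, then all free entries of rows $u$ and $v$ are in $Z$. Both rows are then known, and they decide whether $uv$ is present. ∎

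If an edge of $D$ is assigned the entry $(v,j)$, we call $v$ its *head*. The next lemma is the extremal inequality that produces the function $h$.

**Lemma 3.** *Let $D$ be any graph on $N$ vertices. Put $\bar d_v=N-\deg_D(v)$ and*
$$\omega(D)=\sum_{uv\text{ an edge of }D}\min\Big(\frac1{\bar d_u},\frac1{\bar d_v}\Big).$$
*For every $\beta>0$, with $\theta$ as in (2),*
$$e(D)\le h(\beta)N^2+\theta N\big(\omega(D)-\beta N\big).$$

*Proof.* Let $\mu$ give mass $1/(\theta N)$ to every vertex, so that the total mass is $m=1/\theta$. Integrals in this proof are with respect to $\mu$. Write $D_{uv}$ for the adjacency indicator and put
$$z_v=\frac{\bar d_v}{\theta N}=\int(1-D_{uv})\,d\mu(u).$$
We will bound from below the quantity
$$\Psi=\int z_v+\iint D_{uv}\min\Big(\frac1{z_u},\frac1{z_v}\Big)=\frac{N^2-2e(D)+2\theta N\omega(D)}{(\theta N)^2}.\tag{4}$$

For integers $i\ge1$, let $c_i=1/(i(i+1))$ and $T_i=i(i+1)/2$. Define continuous functions with values in $[0,1]$ by
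$$f_i(z)=\begin{cases}1,&z\le i,\\ i(i+1)/z-i,&i\le z\le i+1,\\0,&z\ge i+1.\end{cases}$$
For all $z>0$ they satisfy
$$\sum_ic_if_i(z)=\min(1,1/z),\qquad z-z\sum_ic_if_i(z)^2=\sum_i\big(1-f_i(z)\big).\tag{5}$$
For $z\le1$, both identities follow from $\sum_ic_i=1$. For $z\in[i,i+1]$, put $f=f_i(z)$, so that $z=i(i+1)/(i+f)$. The first sum is $(i+f)/(i(i+1))=1/z$. The left side of the second identity is $(i^2-f^2)/(i+f)=i-f$, which is also its right side.

The first identity shows that the kernel
$$g(z,z')=\min(1/z,1/z')-\sum_ic_if_i(z)f_i(z')$$
is nonnegative. So are the two quantities
$$\Delta_1=\iint D_{uv}\,g(z_u,z_v),\qquad\Delta_2=\frac12\iint(1-D_{uv})\sum_ic_i\big(f_i(z_u)-f_i(z_v)\big)^2.$$
Let $B_i=\int f_i(z_v)\in[0,m]$. Expanding the square and using the definition of $z_v$ gives
$$\iint D_{uv}f_i(z_u)f_i(z_v)=B_i^2-\int z_vf_i(z_v)^2+\frac12\iint(1-D_{uv})\big(f_i(z_u)-f_i(z_v)\big)^2.$$
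Multiply by $c_i$, sum over $i$ and apply the second identity in (5). This yields
$$\Psi=\sum_i\big(m-B_i+c_iB_i^2\big)+\Delta_1+\Delta_2.$$

As a function of $B_i\in[0,m]$, the $i$th summand is smallest at $B_i^*=\min(T_i,m)$. It exceeds its minimum by at least $c_i(B_i-B_i^*)^2$. The condition $0<x_k\le\theta$ is equivalent to $T_{k-1}<m\le T_k$. The minima therefore add up to
$$\sum_{i<k}\Big(m-\frac{T_i}2\Big)+\frac{m^2}k=(k-1)m-\frac{k(k^2-1)}{12}+\frac{m^2}k=\frac{1-2h(\beta)+2\theta\beta}{\theta^2}.$$
The last step uses $1-2h(\beta)=1/k+\theta^2k(k^2-1)/12$ and $2\beta=k-1-\theta k(k^2-1)/6$. Comparing with (4), we obtain
$$e(D)\le h(\beta)N^2+\theta N\big(\omega(D)-\beta N\big)-\frac{(\theta N)^2}2\Big(\Delta_1+\Delta_2+\sum_ic_i(B_i-B_i^*)^2\Big).\tag{6}$$
This implies the lemma. ∎

To finish, take a template and its graph $D$ from Lemma 2. Add $\lfloor\varepsilon p\rfloor$ isolated vertices to $D$, so that $N=p+\lfloor\varepsilon p\rfloor$. A vertex $v\in C_j$ has at most $p-|C_j|+\lfloor\varepsilon p\rfloor$ neighbors, so $\bar d_v\ge|C_j|$. Consequently
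$$\omega(D)\;\le\sum_{\text{edges of }D}\frac1{\bar d_{\text{head}}}\;\le\sum_{(v,j)\text{ free}}\frac1{\bar d_v}\;\le\sum_{(v,j)\text{ free}}\frac1{|C_j|}\;\le\;r\;\le\;\beta N.\tag{7}$$
Lemma 3 gives $e(D)\le hN^2\le(h+3\varepsilon/2)p^2$. By Lemmas 1 and 2, $\log_2|\mathcal G(p,r)|\le(h+5\varepsilon)p^2$. ∎

## Appendix B. Proof of Proposition 2

Here $\beta$ is fixed and $h=h(\beta)$. We first describe the graphs that nearly attain the bound of Lemma 3.

**Lemma 4.** *Consider a sequence of graphs $D$ with $N\to\infty$, $\omega(D)\le\beta N$ and $e(D)\ge(h-o(1))N^2$. Then $\omega(D)=(\beta-o(1))N$. Moreover, $D$ differs in $o(N^2)$ pairs from a complete $k$-partite graph whose parts $X_a$ have sizes $(x_a+o(1))N$.*

*Proof.* Inequality (6) gives the claim about $\omega(D)$. It also gives $\Delta_1\to0$, $\Delta_2\to0$ and $B_i\to B_i^*$ for each $i$.

Let $\lambda_N$ be the image of $\mu$ under $v\mapsto z_v$. Let $\nu_N$ be the image of $(1-D_{uv})\,d\mu(u)\,d\mu(v)$ under $(u,v)\mapsto(z_u,z_v)$. Every subsequence has a further subsequence along which these converge weakly to measures $\lambda$ on $[0,m]$ and $\nu$ on $[0,m]^2$. It suffices to argue along such a subsequence. The limits have three properties.

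- We have $\nu\le\lambda\times\lambda$, and the first marginal of $\nu$ is $z\,\lambda(dz)$.
- Since $\Delta_2\to0$, the first identity in (5) shows that $\nu$ is supported on the union of the diagonal and $[0,1]^2$.
- Since $\Delta_1\to0$, we have $\nu=\lambda\times\lambda$ on each square $(i,i+1)^2$ with $i\ge1$, where $g$ is continuous and positive.

By the first two properties, every Borel set $U\subseteq(1,m]$ satisfies
$$\int_Uz\,\lambda(dz)=\nu\{(z,z):z\in U\}\le\sum_{z\in U}\lambda\{z\}^2.$$
Thus $\lambda$ is purely atomic above 1, and an atom at $z>1$ has mass at least $z$. By the third property, an interval $(i,i+1)$ with $i\ge1$ contains at most one atom $z$, whose mass is then exactly $z$.

Put $\gamma=x_k/\theta\in(0,1]$, so that $x_a/\theta=k-a+\gamma$ and $m=\sum_{j=0}^{k-1}(j+\gamma)$. From $B_i\to B_i^*$ we get
$$\int(1-f_i)\,d\lambda=\max(m-T_i,0).\tag{8}$$
Taking $i=k$ shows that $\lambda$ has no mass above $k$. We claim, for $i=k-1,\dots,1$ in turn, that $\lambda$ restricted to $(i,i+1]$ is a single atom at $i+\gamma$ of mass $i+\gamma$.

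Assume this for all larger indices. The contribution of $(i,i+1]$ to (8) must then be
$$m-T_i-\sum_{j=i+1}^{k-1}(j+\gamma)=(i+1)\gamma.$$
An atom at $i+1$ contributes its mass, which is at least $i+1$. An atom at $z\in(i,i+1)$ contributes $z(1-f_i(z))=(i+1)(z-i)$. Since $0<\gamma\le1$, the claim follows.

For $a<k$, let $X_a=\{v:|z_v-x_a/\theta|<\gamma/2\}$, and let $X_k$ contain the remaining vertices. The defining intervals are disjoint, lie above 1 and have no atoms at their endpoints. Weak convergence gives $|X_a|=(x_a+o(1))N$. By the support of $\nu$, it also shows that only $o(N^2)$ pairs between different parts are non-adjacent. Edges between parts thus number $(h+o(1))N^2$. Since $e(D)\le hN^2$, only $o(N^2)$ edges lie inside parts. ∎

Suppose now that Proposition 2 fails for some $\eta$, and call a graph *bad* if it has no partition as stated. By Proposition 1, there are at least $2^{(h-o(1))p^2}$ bad graphs along some sequence $p\to\infty$. With $r=\lfloor\beta p\rfloor$ we have $\varepsilon\to0$. By Lemma 1, a single template is then fitted by at least $2^{(h-o(1))p^2}$ bad graphs.

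By Lemma 2 and (7), the graph $D$ of this template, with its added isolated vertices, satisfies the hypotheses of Lemma 4. Let $X_1,\dots,X_k$ be the resulting parts. Restricted to $[p]$, they have property 1.

Since $\omega(D)=(\beta-o(1))N$, each inequality in (7) has a gap of $o(p)$. Call $v\in X_a$ *regular* if its set of non-neighbors in $D$ differs from $X_a$ in at most $\xi p$ vertices. Choose $\xi\to0$ so slowly that the gaps are $o(\xi p)$ and all but $o(p)$ vertices are regular. We examine the first three gaps in order.

An edge between regular vertices $u\in X_a$ and $v\in X_k$, with $a<k$ and head $v$, contributes $1/\bar d_v-1/\bar d_u\ge(\theta-o(1))/N$ to the first gap. There are therefore $o(p^2)$ such edges. Only $o(p^2)$ edges lie inside $X_k$ or meet a vertex that is not regular, so only $o(p^2)$ edges have their head in $X_k$. It follows that each $X_a$ with $a<k$ contains the heads of at least $(x_ax_k-o(1))p^2$ edges, and has at least that many free entries in its rows.

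A free entry assigned to no edge contributes at least $1/N$ to the second gap, so there are $o(p^2)$ of these. Hence the rows of $X_k$ contain only $o(p^2)$ free entries. The fitting graphs thus have only $2^{o(p^2)}$ different restrictions to $X_k$.

A free entry $(v,j)$ with $|C_j|<\bar d_v-\xi p$ contributes at least $\xi p/N^2$ to the third gap, so there are $o(p^2)$ of these too. For each $a<k$ we can therefore find a free entry $(v,j)$ with $v\in X_a$ regular and $|C_j|\ge\bar d_v-\xi p$. This vertex has at most $\varepsilon p$ neighbors in $C_j$, which gives
$$|C_j\setminus X_a|\le(\varepsilon+\xi)p,\qquad|C_j|\ge|X_a|-2\xi p.$$
So $C_j$ and $X_a$ differ in $o(p)$ vertices, and $e(F[X_a])=o(p^2)$. Every fitting graph therefore has property 2. The fitting graphs also have only $2^{o(p^2)}$ different restrictions to $X_a$.

A bad fitting graph must consequently violate property 3 for this partition. There are $(h+o(1))p^2$ pairs between parts. By Hoeffding's inequality and a union bound over $U$ and $U'$, at most a fraction $2\cdot4^pe^{-2\eta^2p^2}$ of the ways to fill them violate property 3. The number of bad fitting graphs is thus at most $2^{(h+o(1))p^2}e^{-2\eta^2p^2}$, a contradiction. ∎

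## Appendix C. Proof of Proposition 3

The upper bound is Proposition 1 with $r=p$. For the lower bound, we make construction (1) admissible.

Let $q=\lfloor p/10\rfloor$ and take groups $X_1,\dots,X_4$ of sizes $4q,3q,2q,q$. The construction has $3q+4q+3q=10q$ columns, indexed by pairs $(u,a)$. Give each of the other $p-10q$ components a column supported on that component alone. Fix $Y\subseteq X_2$ with $|Y|=q$, and match columns bijectively to rows as follows.

| Columns | Matched rows |
|---|---|
| $(u,3)$ with $u\in X_4$ | $u$ itself |
| $(u,2)$ with $u\in X_3$ | $u$ itself |
| $(u,1)$ with $u\in X_2\setminus Y$ | $u$ itself |
| $(u,2)$ with $u\in X_4$ | the $q$ rows of $Y$ |
| $(u,1)$ with $u\in Y\cup X_3\cup X_4$ | the $4q$ rows of $X_1$ |

In the last two cases, require $S_{u,a}$ to contain the matched row. The mask then contains a permutation matrix. Only $5q$ of the $35q^2$ pairs between groups have been fixed, so
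$$\log_2|\mathcal L(p)|\ge35q^2-5q=\tfrac7{20}p^2-O(p).$$
In particular, $|\mathcal L(p)|\ge2^{-o(p^2)}|\mathcal G(p,p)|$. Proposition 2 therefore transfers to $\mathcal L(p)$ with $\delta/2$ in place of $\delta$. ∎

## Appendix D. Proof of Proposition 4

Since $\mathbf w=\mathbf A^{-1}\mathbf v$ has independent components, the block of the precision matrix that links components $i$ and $\ell$ is
$$\sum_{j=1}^p(\mathbf A^{-1})_{ji}(\mathbf A^{-1})_{j\ell}\,\mathbf R_j^{-1}.$$
This is also Lemma 1 of Alie et al. (2024). By linear independence, the block vanishes exactly when every coefficient does. The conditional graph is therefore $G(\mathbf A^{-\top})$. The map $\mathbf A\mapsto\mathbf A^{-\top}$ is a bijection of the invertible matrices, so these graphs form the set $\mathcal L(p)$.

Now let $\mathbf M$ be admissible. Permuting columns does not change the conditional graph, so assume that $\mathbf M$ has ones on its diagonal. We use the standard fact that the support of $(\mathbf A\circ\mathbf M)^{-1}$ is almost surely the transitive closure of $\mathbf M$ (Gilbert, 1994). Indeed, the inverse of a matrix is a polynomial in that matrix, which gives one inclusion. Conversely, each entry of the inverse at a position in the closure is a rational function of the unmasked coefficients. It is positive at $\mathbf I-t(\mathbf M-\mathbf I)$ for small $t>0$, so it is almost surely nonzero.

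The conditional graph is thus almost surely determined by a reflexive and transitive relation on $[p]$. Kleitman and Rothschild (1970) proved that the number of such relations, equivalently of topologies on $[p]$, is $2^{(1/4+o(1))p^2}$. This gives the upper bound.

For the lower bound, fix $U\subseteq[p]$ of size $\lfloor p/2\rfloor$. Let $\mathbf M$ be the identity together with an arbitrary pattern in the rows of $U$ and the columns outside $U$. This mask is admissible and transitive, so the inverse almost surely has the same support. In the conditional graph, $u\in U$ and $v\notin U$ are then adjacent exactly when $M_{uv}=1$. This yields $2^{\lfloor p^2/4\rfloor}$ distinct graphs, each with positive prior probability. ∎
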